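# A Reduction to Scalar Quadratics for Distributed Subgradient Projection with Nonidentical Constraints, Switching Weights and Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the distributed subgradient projection algorithm for agents with nonidentical compact convex constraints. The averaging weights may be any nonnegative numbers summing to one, the delays are arbitrary, and the step sizes lie in $[0,1)$ and need not be coordinated. First, we consider normalized convex problems whose constraint sets lie in a ball and contain a concentric ball that is $\kappa$ times smaller. Fix any weights, delays and step sizes. If runs started at a minimizer have worst-case error $\varepsilon$ on scalar quadratic problems, then they have error $O(\kappa^2\varepsilon\log^6(2/\varepsilon))$ on all these convex problems, at every iterate. The constant does not depend on the dimension, the number of agents or the network. Other starting points add an explicit transient. Second, provided that old states are eventually discarded, the algorithm converges to the optimal set of every convex problem, with or without an interior point, if and only if it solves scalar averaging. As applications, we determine the worst-case error for constant steps on a fixed digraph with delays, up to $\kappa^2$ and logarithmic factors, and we show that one symmetric delay can bias an undirected switching network.

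*Key words:* Distributed optimization, Nonidentical constraints, Switching topologies, Communication delays, Last-iterate error.

## 1 Introduction

In distributed optimization, a group of agents minimizes a sum of private convex functions over an intersection of private convex sets. In the basic algorithm [1, 2], each agent averages the states it receives, takes a subgradient step, and projects onto its own set. Lin, Ren and Song [3] proved convergence with nonidentical sets in three cases. On a fixed digraph the limit minimizes a weighted sum. With doubly stochastic switching weights it minimizes the true sum. Bounded delays can be handled by padding all of them to a common length. Their analysis assumes an interior point and square-summable steps, and it gives no rate.

Other work treats further classes of networks and step sizes. Square summability is relaxed in [4]. For a common constraint set, unbalanced switching is shown in [5] to cause nonconvergence in general and a weighted limit in the periodic case. Rates in terms of the spectral gap are given for dual averaging in [6]. Last-iterate rates are known for a single processor [7, 8], for shuffled incremental methods [9], and for geometrically mixing networks with a common constraint set [10]. Each result is tied to its own model of the network.

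Closer to our question are results that allow an arbitrary order of updates on one processor. In [11, 12], the error on smooth problems is bounded from above by a measure of how uneven the order is. In [13], several conditions on the noise in stochastic approximation are shown to be necessary and sufficient for convergence. These results do not cover averaging between agents, delays or private constraints.

Here we ask how well the algorithm performs under a *given* pattern of weights, delays and step sizes, with no model imposed on the pattern. The answer can be read from scalar linear recursions. Our contributions are the following.

1. For every pattern, the worst-case error over normalized convex problems in all dimensions equals the worst-case error over scalar quadratics, up to a factor $\kappa^2$ and logarithms (Theorem 1). Here runs start at a minimizer, and $\kappa$ is the ratio of the outer and inner radii of the constraints. Other starts add the transient of one further scalar recursion.
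2. If old states are eventually discarded, solving scalar averaging is necessary and sufficient for convergence to the optimal set of every convex problem with compact constraints (Theorem 2). No interior point is needed. This resembles Korovkin's theorem, in which a few test functions decide the convergence of positive operators.
3. On a fixed digraph with constant steps, the error is governed by the maximal hitting time, whatever the delays. On switching graphs, symmetric delays can change the limit, so Remark 4 of [3] fails as stated.

The proof uses perturbed Lyapunov functions [14], the Moreau envelope as a Lyapunov function [15], and dyadic scales as in last-iterate analyses [7, 16]. The new ingredient is a potential that cancels the imbalance of the network on all scales at once and is *jointly convex* in the state and the imbalance. Joint convexity lets it pass through arbitrary delayed averaging.

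**Notations.** Let $\mathcal I=\{1,\dots,n\}$ with $n\ge2$. The vector $q$ is a fixed positive probability vector on $\mathcal I$, and $b_j(i)=\mathbf 1\{i=j\}/q_j-1$. Norms are Euclidean, $B(z,R)$ is a closed ball, $B=B(0,1)$, and $P_Y$ is the projection onto $Y$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2 Preliminaries

**Lemma 1** [2] Let $Y\subseteq\mathbb R^m$ be nonempty, closed and convex. Then $P_Y$ is nonexpansive. For $y\in Y$ we have $\langle x-P_Yx,\,y-P_Yx\rangle\le0$, and hence $\|P_Yx-y\|^2\le\|x-y\|^2-\|x-P_Yx\|^2$.

A *schedule* consists of finitely many *initial events* $t\le0$ and finitely or infinitely many events $t=1,2,\dots$. Each event $t\ge1$ has an agent $c(t)\in\mathcal I$, a step size $\alpha_t\in[0,1)$, and weights $a_{ts}\ge0$ on earlier events with $\sum_{s<t}a_{ts}=1$. For a sequence $y$ indexed by events, write
$$\bar y_t=\sum_{s<t}a_{ts}y_s,\qquad \Delta y_t=y_t-\bar y_t .$$
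A *tail* is the schedule formed by the events after some $t_1$. Its initial events are the earlier events that they use.

The *backward walk* from $t$ moves from an event $s$ to $s'$ with probability $a_{ss'}$, and it stops at an initial event. For $0<\lambda\le1$, define
$$h^\lambda_t=(1-\lambda\alpha_t)\bar h^\lambda_t,\qquad h^\lambda_s=1\quad(s\le0).$$
Thus $h_t^\lambda$ is the expected product of the factors $1-\lambda\alpha_s$ over the noninitial events of the walk.

**Definition 1** Let $0<\varepsilon\le1/2$. A schedule is *$\varepsilon$-balanced* if, for each $j\in\mathcal I$ and $T\in[\varepsilon,1/\varepsilon]$, there is a real sequence $\zeta^T_j$ with
$$|\zeta^T_{j,t}|\le\sqrt{\varepsilon T}\ \text{ for all }t,\qquad |\Delta\zeta^T_{j,t}-\alpha_tb_j(c(t))|\le\alpha_t\sqrt{\varepsilon/T}\ \text{ for }t\ge1. \tag{1}$$

The sequence $\zeta_j^T$ records the excess influence of agent $j$ over a horizon of total step size $T$. It may fluctuate like a random walk. The property is preserved when $\varepsilon$ is increased and when we pass to a tail. It holds in particular if, for each $j$, a single sequence satisfies
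$$|\zeta_{j,t}|\le\varepsilon,\qquad|\Delta\zeta_{j,t}-\alpha_tb_j(c(t))|\le\varepsilon\alpha_t. \tag{2}$$

## 3 Problem Statement

Agent $i$ holds a function $f_i$ and a set $X_i\subset\mathbb R^m$. The agents wish to
$$\text{minimize } f(x)=\sum_{i=1}^nq_if_i(x)\quad\text{subject to } x\in X=\bigcap_{i=1}^nX_i. \tag{3}$$
The usual sum corresponds to $q_i=1/n$. Given states at the initial events, the algorithm is
$$x_t=P_{X_{c(t)}}\big[\bar x_t-\alpha_td_t\big],\qquad d_t\in\partial f_{c(t)}(\bar x_t). \tag{4}$$
Taking one event per agent and time step gives the algorithms of [2, 3], with or without delays and padding. Taking $a_{t,t-1}=1$ gives incremental methods in any order.

Let $f^*$ be the optimal value, $D(x)=\operatorname{dist}(x,X)$, and
$$e(x)=|f(x)-f^*|+D(x).$$

**Assumption 1** Each $f_i:\mathbb R^m\to\mathbb R$ is convex, each $X_i$ is compact and convex, and $X\neq\emptyset$.

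**Assumption 2** All sets $X_i$ and all initial states lie in a ball $K=B(z,R)$ with $R\le1$, and $B(z,R/\kappa)\subseteq X$, where $\kappa\ge1$. The subgradients of $f_i$ on $K$ have norm at most $L_i$, where $\sum_iq_iL_i\le1$.

Assumption 2 quantifies the interior-point and compactness assumptions of [3]. The two bounds by $1$ are a choice of units. For general $R$ and $L=\sum_iq_iL_i$, replace $\alpha_t$ by $\alpha_tL/R$, and measure values in units of $LR$ and distances in units of $R$.

**Assumption 3** The schedule is infinite, and for each $s$ we have $a_{ts}=0$ for all large $t$.

Assumption 3 says only that each state is eventually discarded. It puts no bound on the delays, and it is not used in Theorem 1.

A *scalar quadratic problem* is one satisfying Assumption 2 with $m=1$, $X_i=K=[-R,R]$ and $f_i(x)=\lambda x^2/2-\beta_ix$, where $\lambda>0$ and $\sum_iq_i\beta_i=0$.

For a given schedule, let $\mathcal E_\kappa$ be the supremum of $e(x_t)$ over all events, dimensions, problems satisfying Assumptions 1 and 2, and choices of subgradients, when all initial states equal one minimizer. Let $\mathcal E_{\rm quad}$ be the same supremum over scalar quadratic problems only.

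## 4 Reduction to scalar quadratic problems

Our quantitative result is the following theorem.

**Theorem 1** Consider any schedule, and let $0<\varepsilon\le1/2$.

(a) If the schedule is $\varepsilon$-balanced, then under Assumptions 1 and 2 every run of (4) satisfies, for all $t$,
$$e(x_t)\le C\kappa^2\varepsilon\log^6(1/\varepsilon)+C\varepsilon^{-2}h^\varepsilon_t\max_{s\le0}e(x_s). \tag{5}$$

(b) If the schedule is not $\varepsilon$-balanced, there is a scalar quadratic problem whose run from the minimizer has $e(x_t)=\varepsilon/18$ for some $t$.

(c) Consequently,
$$\mathcal E_{\rm quad}\le\mathcal E_\kappa\le C\kappa^2\,\mathcal E_{\rm quad}\log^6(2/\mathcal E_{\rm quad}),$$
where the right side is read as $0$ if $\mathcal E_{\rm quad}=0$.

**Remark 1** The transient $h^\varepsilon_t$ is itself a run of (4), with $f_i(x)=\varepsilon x^2/2$ and initial states $1$. So the network enters (5) only through scalar linear recursions. Nonsmoothness, dimension and private constraints together cost at most $\kappa^2$ and logarithms. We do not claim that these two factors are optimal.

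Our criterion for convergence is the following theorem.

**Theorem 2** Under Assumption 3, the following statements are equivalent.

(i) For every problem satisfying Assumption 1, all initial states and all choices of subgradients, the distance from $x_t$ to the optimal set of (3) tends to zero.

(ii) For each $j$, the recursion $u_{j,t}=(1-\alpha_t)\bar u_{j,t}+\alpha_t\mathbf 1\{c(t)=j\}$ with zero initial values converges to $q_j$.

(iii) $h^1_t\to0$, and for every $\varepsilon\in(0,1/2]$ some tail of the schedule is $\varepsilon$-balanced.

**Remark 2** Statement (ii) says that (4) computes weighted averages of scalars. Any convergence theorem that covers this one case therefore extends to all problems satisfying Assumption 1. For example, with steps below $1$, Theorems 1–3 of [3] yield convergence to the optimal set without their interior-point assumption. If the minimizer is unique, all states converge to it. Otherwise we do not assert convergence to a single point.

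### 4.1 Some necessary lemmas

Lemma 2 shows that the backward walk of a balanced schedule meets every agent quickly. Lemma 3 uses this to bound infeasibility under Assumption 2. Lemma 4, the main step, bounds the error once infeasibility is controlled. Lemma 5 replaces Lemma 3 when there is no interior point. Lemmas 2–4 do not use the bound $\alpha_t<1$.

Call a problem satisfying Assumption 1 a *unit problem* if all sets and initial states lie in $K=B(z,R)$ with $R\le1$, and all subgradients on $K$ have norm at most $1$. If $\Psi$ is $L$-Lipschitz on $K$ and is not increased by any $P_{X_i}$, then nonexpansiveness gives, for a unit problem,
$$\Psi(x_t)\le\Psi(P_{X_{c(t)}}\bar x_t)+L\alpha_t\le\Psi(\bar x_t)+L\alpha_t. \tag{6}$$

**Lemma 2** In an $\varepsilon$-balanced schedule there are sequences $\eta_{j,t}\in[0,8\varepsilon]$ with $\Delta\eta_{j,t}\ge\alpha_t$ whenever $c(t)\ne j$. Hence $\alpha_t\le8\varepsilon$. Moreover, the expected sum of the steps along a backward walk, before it meets agent $j$ or an initial event, is at most $8\varepsilon$.

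*Proof:* Take $\eta_j=4\varepsilon-2\zeta_j^{4\varepsilon}$, and use (1) with $b_j(c(t))=-1$. Since $n\ge2$, some $j$ differs from $c(t)$, which bounds $\alpha_t$. Iterating $\eta_{j,t}\ge\alpha_t+\bar\eta_{j,t}$ along the walk gives the last claim. ∎

**Lemma 3** Consider an $\varepsilon$-balanced schedule and a unit problem with $B(z,R/\kappa)\subseteq X$. Put $\sigma=384\kappa^2\varepsilon$. Then there is a sequence $W_t\le6D(x_t)^2$ such that
$$W_t\ge D(x_t)^2\ \text{ for all }t,\qquad W_t\le(1-\alpha_t/\sigma)\bar W_t+4\sigma\alpha_t\ \text{ for }t\ge1. \tag{7}$$

*Proof:* Take $z=0$. For $0\le s\le R$ let $Y_s=(1-s/R)X+2sB$, and for $x\in K$ let $\Gamma(x)=\min\{s:x\in Y_s\}$. A convex combination of the sets $Y_s$ and $Y_{s'}$ is the set with the combined index, so $\Gamma$ is convex. Since $X\subseteq RB$, we have $Y_s+aB\subseteq Y_{s+a}$, so $\Gamma$ is 1-Lipschitz. Since $\Gamma=0$ on $X$ and $0\in X$, we have $\Gamma\le D\le2\Gamma$.

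We claim that, for $x^+=P_{X_i}x$ and $\varphi=\|x-x^+\|$,
$$\Gamma(x^+)\le\Gamma(x)-\varphi/(6\kappa). \tag{8}$$
Let $s=\Gamma(x)$, and choose $p=(1-s/R)p'$ with $p'\in X$ and $\|x-p\|\le2s$. Then $\varphi\le 2s$ and $B(p,s/\kappa)\subseteq X_i$. Lemma 1, applied to the points of this ball, gives $\langle x-x^+,x^+-p\rangle\ge s\varphi/\kappa$. Hence $\|x^+-p\|^2\le4s^2-2s\varphi/\kappa$. With $a=\varphi/(6\kappa)\le s$, this gives $\|x^+-p\|\le2s-3a$. The point $(1-(s-a)/R)p'$ is within $a$ of $p$. So $x^+\in Y_{s-a}$, which proves (8).

Let $D_j(x)=\operatorname{dist}(x,X_j)$, $\mu=\max_jD_j(x)$ and $\delta=R/\kappa$. As in [2], the point $\delta x/(\delta+\mu)$ is a convex combination of $P_{X_j}x$ and a point of $\delta B$, for every $j$. It therefore lies in $X$, and $D(x)\le\kappa\mu$.

Put $\Psi_j=\Gamma+D_j/(6\kappa)$ and $\gamma=1/(6\kappa^2)$. Each $\Psi_j$ is convex and 2-Lipschitz, and by (8) no $P_{X_i}$ increases it. Also $(1+\gamma)\Gamma\le\max_j\Psi_j\le7D/6$. Define
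$$g_{j,t}=1+\frac{\gamma\eta_{j,t}}{8\varepsilon}\in[1,1+\gamma],\qquad W_t=4\max_j\frac{\Psi_j(x_t)^2}{g_{j,t}}.$$
Then $D(x_t)^2\le4(1+\gamma)\Gamma(x_t)^2\le W_t\le6D(x_t)^2$.

For $t\ge1$ we have $\Psi_{c(t)}(x_t)=\Gamma(x_t)$, so the maximum is attained at some $j\ne c(t)$. For this $j$, Lemma 2 gives $g_{j,t}\ge\bar g_{j,t}+2\beta$, where $\beta=\gamma\alpha_t/(16\varepsilon)\le1$. By (6) and the Cauchy–Schwarz inequality,
$$W_t\le\frac{4\Psi_j(\bar x_t)^2}{\bar g_{j,t}+\beta}+\frac{16\alpha_t^2}{\beta}\le\Big(1-\frac\beta4\Big)\frac{4\Psi_j(\bar x_t)^2}{\bar g_{j,t}}+4\sigma\alpha_t.$$
The term $16\alpha_t^2/\beta$ is absent if $\alpha_t=0$. The function $\Psi_j(x)^2/g$ is jointly convex in $(x,g)$, so the last fraction is at most $\bar W_t$. Since $\beta/4=\alpha_t/\sigma$, (7) follows. ∎

**Lemma 4** There is an absolute constant $\sigma_0\in(0,1/2]$ with the following property. Let $\sigma\le\sigma_0$. Consider a unit problem and a $\sigma$-balanced schedule with all $\alpha_t\le\sigma$, and suppose that a sequence $W$ satisfies (7). Then
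$$e(x_t)\le C\sigma\log^6(1/\sigma)+C\sigma^{-2}h_t^{\sigma/256}\max_{s\le0}\big(e(x_s)+W_s\big).$$

*Proof:* Assume $f^*=0$. Let $J$ be the largest integer with $16J^22^J\sigma\le1/\sigma$. For small $\sigma_0$ we have $1\le J\le C\log(1/\sigma)$. Put
$$T_\ell=16J^22^\ell\sigma\quad(0\le\ell\le J),\qquad E=J^5\sigma.$$
Then $1/(8\sigma)<T_J\le1/\sigma$, $JT_0\le16E$, and $J\sqrt{\sigma T_\ell}=\frac14\sqrt{T_0T_\ell}\le T_\ell/4$.

Write $\zeta^k_j$ for $\zeta_j^{T_k}$. The array $\zeta$ ranges over the box $|\zeta_j^k|\le\sqrt{\sigma T_k}$. Set $w_j^0=\zeta_j^0$ and $w_j^k=\zeta_j^k-\zeta_j^{k-1}$ for $k\ge1$.

For $0\le N\le J$, $x\in K$ and $y=(y_0,\dots,y_N)\in X^{N+1}$, let $Z_j^k=f_j(y_k)-f_j(y_{k+1})$ and
$$G_N(x,\zeta,y)=\sum_{\ell=0}^N\Big(\tfrac12\|x-y_\ell\|^2+T_\ell f(y_\ell)\Big)+\sum_jq_j\sum_{k=0}^{N-1}\Big((N-k)\zeta_j^kZ_j^k+\tfrac1{96}(Z_j^k)^2+24J^4(w_j^k)^2\Big).$$
Define $V_N(x,\zeta)=\min_yG_N(x,\zeta,y)$. We call the second sum the *corrector*. Its first term cancels the imbalance, and its other two terms restore convexity.

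*Step 1: Properties of a minimizer.* Fix $(x,\zeta)$ and a minimizer $y$. Write $x'=P_Xx$, $D=D(x)$, and
$$r_\ell=\|x'-y_\ell\|,\quad \delta_\ell=f(x')-f(y_\ell)\le r_\ell,\quad S=\sum_\ell r_\ell^2/T_\ell,\quad\Lambda=\sum_\ell\delta_\ell,$$
with $r_{-1}=r_{N+1}=0$.

Replace the single point $y_\ell$ by $x'$. By Lemma 1, the squared-distance term falls by at least $r_\ell^2/2$. The terms linear in $Z$ rise by at most $\frac12\sqrt{T_0T_\ell}\,r_\ell$. The terms in $Z^2$ rise by at most $(r_{\ell-1}^2+r_{\ell+1}^2)/96$. Since $G_N$ cannot fall,
$$r_\ell^2\le2T_\ell\delta_\ell+\sqrt{T_0T_\ell}\,r_\ell+(r_{\ell-1}^2+r_{\ell+1}^2)/48. \tag{9}$$
At an index attaining $\mu=\max_\ell r_\ell/T_\ell$, this gives $\mu^2\le3\mu+\frac{17}{192}\mu^2$. Hence
$$r_\ell\le4T_\ell\quad\text{for all }\ell. \tag{10}$$
Next divide (9) by $T_\ell$, use $\sqrt{T_0/T_\ell}\,r_\ell\le r_\ell^2/(4T_\ell)+T_0$, and sum. This gives $S\le2\Lambda+(\frac14+\frac5{96})S+CE$.

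Inequality (9) also gives $\delta_\ell\ge-T_0/8-(r_{\ell-1}^2+r_{\ell+1}^2)/(96T_\ell)$. So the negative parts of the $\delta_\ell$ sum to at most $S+CE$. Therefore
$$S\le3\Lambda+CE,\qquad\sum_\ell(\delta_\ell)_+\le4\Lambda+CE. \tag{11}$$

*Step 2: $V_N$ is jointly convex.* By (10), the minimization may be restricted to the convex set $\mathcal Y$ of those $y$ with $\|y_k-y_{k+1}\|\le12T_k$ for all $k$. This set does not depend on $(x,\zeta)$.

Completing squares, the part of the corrector belonging to $j$ is
$$24\sum_{k<N}\Big(\frac{Z_j^k}{48}+(N-k)\zeta_j^k\Big)^2+24\Big[J^4\sum_{k<N}(w_j^k)^2-\sum_{k<N}(N-k)^2(\zeta_j^k)^2\Big].$$
The bracket is a positive semidefinite quadratic form in $\zeta_j$, because $(\zeta_j^k)^2\le J\sum_{i<N}(w_j^i)^2$. In particular, the corrector is nonnegative.

On $\mathcal Y$ we have $|Z_j^k/48+(N-k)\zeta_j^k|\le T_k/2$. Hence
$$24\Big(\frac{Z_j^k}{48}+(N-k)\zeta_j^k\Big)^2=\max_{|p_j^k|\le T_k/2}\Big\{p_j^kZ_j^k+48p_j^k(N-k)\zeta_j^k-24(p_j^k)^2\Big\}.$$
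For fixed multipliers $p$, the coefficient of $f_j(y_\ell)$ in $G_N$ is $q_j(T_\ell+p_j^\ell-p_j^{\ell-1})>0$, where absent multipliers are zero. All other terms are convex in $(x,\zeta,y)$. So on $\mathcal Y$ the function $G_N$ is a maximum of jointly convex functions, and its partial minimum $V_N$ is convex.

*Step 3: Comparison with the Moreau envelope.* Let
$$\phi_\ell=\max_{v\in X}\Big\{f(x')-f(v)-\frac{\|x'-v\|^2}{2T_\ell}\Big\}.$$
Then
$$0\le\phi_0\le T_0/2,\qquad\phi_\ell\le\phi_{\ell+1}\le2\phi_\ell,\qquad\phi_J\ge f(x')-16\sigma. \tag{12}$$
For $\phi_{\ell+1}\le2\phi_\ell$, replace $v$ by $(x'+v)/2$. For the last inequality, take $v$ optimal for (3).

Put $\Theta_N=\sum_{\ell\le N}T_\ell\in[T_N,2T_N]$. We claim that
$$f(x')-\phi_N\le V_N/\Theta_N\le f(x')-\phi_N/8+2JD^2/\sigma+CE. \tag{13}$$
The lower bound holds because the corrector is nonnegative and $\|x-y_\ell\|\ge\|x'-y_\ell\|$.

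For the upper bound, let $v$ attain $\phi_N$ and put $r=\|x'-v\|$. Evaluate $G_N$ at the trial point with entries $x'$ for $\ell<N$ and last entry $x'+(v-x')/4$. The squared distances contribute at most $2JD^2+r^2/16$. Only $Z^{N-1}$ can be nonzero, and its entries have size at most $r/4$. So the corrector is at most $r^2/16+CET_N$. By convexity of $f$, the total is at most
$$\Theta_Nf(x')-\tfrac14T_N\big(f(x')-f(v)\big)+\tfrac18r^2+2JD^2+CET_N .$$
The second and third terms add up to $-T_N\phi_N/4$, which proves (13).

Dropping nonnegative terms from $G_N$ at the minimizer gives $f(x')-V_N/\Theta_N\le\sum_\ell(\delta_\ell)_+$. With (11) and (13), this yields
$$\Lambda\ge\phi_N/32-JD^2/\sigma-CE. \tag{14}$$

*Step 4: The effect of one event.* Fix $t\ge1$ and write $c=c(t)$, $\alpha=\alpha_t$. Use the notation of Steps 1–3 at $(x,\zeta)=(\bar x_t,\bar\zeta_t)$, with a minimizer $y$. We bound $G_N(x_t,\zeta_t,y)-G_N(x,\zeta,y)$.

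By Lemma 1 and the subgradient inequality,
$$\tfrac12\|x_t-y_\ell\|^2\le\tfrac12\|x-y_\ell\|^2-\alpha\big(f_c(x)-f_c(y_\ell)\big)+\alpha^2/2 .$$
So the squared distances change by at most
$$\alpha(N+1)\big(f_c(y_0)-f_c(x)+\alpha/2\big)-\alpha\sum_k(N-k)Z_c^k. \tag{15}$$
By (1), the terms linear in $\zeta$ change by at most
$$\alpha\sum_k(N-k)\Big(Z_c^k-\sum_jq_jZ_j^k\Big)+\frac\alpha4\sum_k\sqrt{T_0/T_k}\,(r_k+r_{k+1}). \tag{16}$$
The terms in $Z_c^k$ cancel between (15) and (16). Also $\sum_k(N-k)\sum_jq_jZ_j^k=\Lambda-(N+1)\delta_0$. By (10),
$$(N+1)\big(\delta_0+f_c(y_0)-f_c(x)+\alpha/2\big)\le2J(D+9T_0)\le JD^2/\sigma+CE.$$
By the Cauchy–Schwarz inequality and (11), the last term of (16), divided by $\alpha$, is at most
$$\sqrt{T_0(N+1)S}\le S/6+CE\le\Lambda/2+CE.$$

It remains to treat the terms $(w_j^k)^2$. For $k\ge1$, the terms $\alpha b_j(c)$ cancel in $\Delta w_j^k$. Hence $|\Delta w_j^k|\le3\alpha\sqrt{\sigma/T_k}$, while $|w_j^k|\le2\sqrt{\sigma T_k}$ on the box. So each such square changes by at most $12\sigma\alpha$.

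For $k=0$ we have $\sum_jq_j|\Delta w_j^0|\le3\alpha$ and $|w_j^0|\le4J\sigma$. So the weighted sum of these squares changes by at most $24J\sigma\alpha$. After multiplication by $24J^4$, the total change is at most $CE\alpha$.

Adding these bounds and using (14), we obtain
$$V_N(x_t,\zeta_t)\le V_N(\bar x_t,\bar\zeta_t)+\alpha\big(-\phi_N/64+2JD^2/\sigma+CE\big). \tag{17}$$

*Step 5: A cascade over the scales.* Define
$$U_{N,t}=\frac{V_N(x_t,\zeta_t)+3JW_t}{\Theta_N},\qquad\hat U_N=\frac{V_N(\bar x_t,\bar\zeta_t)+3J\bar W_t}{\Theta_N},$$
and set $U_{J+1,t}=\hat U_{J+1}=0$. By Step 2, $\hat U_N\le\bar U_{N,t}$. By convexity, $D^2\le\bar W_t$. So (7) and (17) give
$$U_{N,t}\le\hat U_N-\frac{\alpha}{2T_N}\Big(\frac{\phi_N}{64}+\frac{J\bar W_t}\sigma\Big)+\frac{\alpha}{T_N}CE.$$
By (12) and (13), for every $N\le J$,
$$\hat U_N-\hat U_{N+1}\le2\phi_N+5J\bar W_t/\sigma+CE .$$
Put $\gamma_N=\alpha/(256T_N)\le1$. The last two displays give an absolute constant $C_1$ such that
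$$U_{N,t}\le(1-\gamma_N)\bar U_{N,t}+\gamma_N\big(\bar U_{N+1,t}+C_1E\big). \tag{18}$$

Let $M\ge0$ bound all initial values $U_{N,s}$, and let $\nu=J+1-N$. Since $\gamma_N\ge2^{\nu-1}\sigma\alpha/256\ge\nu\sigma\alpha/256$, induction on $t$ in (18) gives
$$U_{N,t}\le\nu\big(C_1E+Mh_t^{\sigma/256}\big).$$
By (13), we may take $M=\max_{s\le0}(e(x_s)+5JW_s/\sigma)+CE$. Finally, (12) and (13), applied at $x_t$, give
$$e(x_t)\le f(P_Xx_t)+2D(x_t)\le f(P_Xx_t)+T_0+W_t/T_0\le U_{0,t}+2T_0 .$$
Since $JE\le C\sigma\log^6(1/\sigma)$ and $J^2\le C/\sigma$, the lemma follows. ∎

**Lemma 5** Suppose that Assumption 3 and statement (iii) of Theorem 2 hold. Then $h_t^\lambda\to0$ on every tail, for every $\lambda\in(0,1]$. Moreover, $D(x_t)\to0$ for every unit problem.

*Proof:* By Lemma 2, $\alpha_t\to0$, so $\sup_t\alpha_t<1$. Hence $h^1_t\to0$ forces the sum of the steps along the walk from $t$ to tend to infinity in probability. The events before a given tail contribute a bounded amount, so the same is true on every tail. This proves the first claim.

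Let $\Omega$ be the set of limit points of $(x_t)$. Let $\mathcal C$ be the cone of convex Lipschitz functions on $K$ that no $P_{X_i}$ increases. Fix $x^\circ\in\Omega$ and $j\in\mathcal I$. We first construct a probability measure $\mu$ on $\Omega\cap X_j$ with
$$\Psi(x^\circ)\le\int\Psi\,d\mu\quad\text{for all }\Psi\in\mathcal C. \tag{19}$$

For $k\ge2$, take a $(1/k)$-balanced tail that begins after event $k$. Stop the walk from $t$ at the first event $\nu$ that belongs to agent $j$ or is initial for this tail. If $\Psi\in\mathcal C$ is $L$-Lipschitz, then (6), convexity and Lemma 2 give
$$\Psi(x_t)\le\mathbb E\Psi(x_\nu)+8L/k .$$
By Lemma 2, Markov's inequality and the first paragraph, the probability that $\nu$ is initial tends to zero as $t\to\infty$. Choose $t=t_k$ so that this probability and $\|x_{t_k}-x^\circ\|$ are at most $1/k$. Any weak limit point of the laws of $x_\nu$ is then a measure as in (19).

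Fix $z^\circ\in X$ and $\theta>0$. Let $x^\circ$ maximize $\Psi_0(x)=D(x)^2+\theta\|x-z^\circ\|^2$ over $\Omega$. For $p\ne x^\circ$, choose $r>0$ with $r<\|p-x^\circ\|$ and with $2r\le\operatorname{dist}(p,X_i)$ whenever $p\notin X_i$. Put
$$\omega(x)=1-\big(1-\|x-p\|^2/r^2\big)_+^2 .$$

We claim that $\omega+4r^{-2}\|\cdot-z^\circ\|^2\in\mathcal C$. It is convex, because $\omega$ has a Lipschitz gradient and its Hessian is at least $-8r^{-2}I$ almost everywhere. If $p\in X_i$ or $\|x-p\|\ge r$, then $P_{X_i}$ increases neither term at $x$. Otherwise $\|x-P_{X_i}x\|\ge r$. Then the second term falls by at least $4$, by Lemma 1, while $\omega$ rises by at most $1$. This proves the claim.

Since $D^2\in\mathcal C$, it follows that $\Psi_0+\frac14\theta r^2\omega\in\mathcal C$. By (19) and the maximality of $x^\circ$, we get $\int\omega\,d\mu\ge\omega(x^\circ)=1$. So $\mu$ vanishes on the open ball of radius $r$ about $p$.

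As $p\ne x^\circ$ was arbitrary, $\mu$ is the point mass at $x^\circ$, and $x^\circ\in X_j$. This holds for all $j$, so $\max_\Omega D^2\le\Psi_0(x^\circ)\le4\theta$. Letting $\theta\to0$ gives $\Omega\subseteq X$. ∎

### 4.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1:** (a) Put $\sigma=6144\kappa^2\varepsilon$. If $\sigma>\sigma_0$, then (5) holds because $e\le3$ on $K$. Otherwise we reduce to a unit problem.

Enlarge the $L_i$ so that $L_i\ge1$ and $\sum_iq_iL_i=2$. Set
$$f_i'=f_i/L_i,\qquad q_i'=q_iL_i/2,\qquad\alpha_t'=\alpha_tL_{c(t)}\ge\alpha_t .$$
The run is unchanged, and the new objective is $f/2$. With $b_j'$ defined from $q'$,
$$\alpha_t'b_j'(c(t))=\alpha_t\Big(2b_j(c(t))-\sum_iq_iL_ib_i(c(t))\Big).$$
So the sequences $2\zeta_j^T-\sum_iq_iL_i\zeta_i^T$ show that the new schedule is $16\varepsilon$-balanced for $q'$. In particular, it is $\sigma$-balanced, and $\alpha'_t\le\sigma$ by Lemma 2.

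Lemma 3 now provides a sequence satisfying (7), with $W_s\le6D(x_s)^2\le6e(x_s)$. Apply Lemma 4. Its transient factor is at most the original $h_t^\varepsilon$, because $\sigma/256\ge\varepsilon$ and $\alpha_t'\ge\alpha_t$. This gives (5).

(b) Consider the recursions
$$\zeta^T_{j,t}=(1-\alpha_t/T)\bar\zeta^T_{j,t}+\alpha_tb_j(c(t)) \tag{20}$$
with zero initial values. If they all satisfied the first bound in (1), they would also satisfy the second. So for some $j$ and $T\in[\varepsilon,1/\varepsilon]$ there is a first event $t$ with $|\zeta_{j,t}^T|>\sqrt{\varepsilon T}$.

Take $R=\sqrt{\varepsilon T}/3$ and $f_i(x)=x^2/(2T)-b_j(i)x/3$. This is a scalar quadratic problem, since $R\le1/3$, $R/T\le1/3$, $\sum_iq_ib_j(i)=0$ and $\sum_iq_i|b_j(i)|\le2$. Its run from the minimizer $0$ equals $\zeta_j^T/3$ before $t$, and $|x_t|=R$. Hence $e(x_t)=R^2/(2T)=\varepsilon/18$.

(c) The first inequality is immediate. If $\mathcal E_{\rm quad}\ge1/38$, the second follows from $\mathcal E_\kappa\le3$ and $\mathcal E_{\rm quad}\le1$. If $0<\mathcal E_{\rm quad}<1/38$, then by (b) the schedule is $19\mathcal E_{\rm quad}$-balanced, and (a) applies with no transient. If $\mathcal E_{\rm quad}=0$, apply (b) and (a) with $\varepsilon\to0$. ∎

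**Proof of Theorem 2:** (i)⇒(ii). The sequence $u_j$ is the run of (4) with $X_i=[0,1]$ and $f_i(x)=\frac12(x-\mathbf 1\{i=j\})^2$. The minimizer of this problem is $q_j$.

(ii)⇒(iii). We have $h_t^1=1-\sum_ju_{j,t}\to0$. The sequences $\zeta_j=u_j/q_j-1$ tend to zero and satisfy $\Delta\zeta_{j,t}=\alpha_tb_j(c(t))-\alpha_t\bar\zeta_{j,t}$. By Assumption 3, late tails have only late initial events. So (2) holds on a sufficiently late tail.

(iii)⇒(i). Replace $x$ by $sx$ and $f_i$ by $s^2f_i(\cdot/s)$, with $s>0$ small. This gives a unit problem with the same schedule.

Fix $\sigma\le\sigma_0$. By Lemmas 2 and 5 and Assumption 3, some $\sigma$-balanced tail has $\alpha_t\le\sigma$ and $D(x_t)\le\sigma$ at all its events, including the initial ones. On this tail, $W\equiv\sigma^2$ satisfies (7). Lemmas 4 and 5 give $\limsup_te(x_t)\le C\sigma\log^6(1/\sigma)$. Letting $\sigma\to0$ shows that every limit point is optimal. ∎

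## 5 Distributed optimization with communication delays

We now apply the theorems to the algorithm without padding,
$$x^i(k+1)=P_{X_i}\big[v^i(k)-\alpha_kd_i(k)\big],\qquad v^i(k)=\sum_ja_j^i(k)\,x^j\big(k-\tau_j^i(k)\big), \tag{21}$$
where $d_i(k)\in\partial f_i(v^i(k))$ and $\mathcal A(k)=[a_j^i(k)]$ is row stochastic. Each pair $(i,k)$ is an event of agent $i$. We assume that $k-\tau_j^i(k)\to\infty$, so that Assumption 3 holds.

**Corollary 1** Let $\mathcal A$ be constant and irreducible, with stationary distribution $q$. Let $H$ be the largest expected hitting time of the Markov chain with transition matrix $\mathcal A$. Let $\alpha_k\equiv\alpha$ with $0<\alpha H\le1/2$. Then, whatever the delays,
$$\frac{\alpha H}{144}\le\mathcal E_\kappa\le C\kappa^2\alpha H\log^6\frac1{\alpha H}.$$
Suppose also that the delays are at most $\rho$. For a horizon $k\ge2$, take $\alpha^2=2(\rho+1)\log k/(Hk)$, with $k$ large enough that $\alpha H\le1/2$. Then under Assumptions 1 and 2, from any initial states in $K$,
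$$e(x^i(k))\le C\kappa^2\sqrt{H(\rho+1)/k}\,\log^{13/2}k\quad\text{for all }i.$$

*Proof:* The agents visited by the backward walk form the chain $\mathcal A$, regardless of the delays. Let $m_j(i)$ be the expected hitting time of $j$ from $i$. Since the mean return time to $j$ is $1/q_j$, we have $m_j-\mathcal Am_j=-b_j$. So $\zeta_{j,t}=-\alpha m_j(c(t))$ satisfies (2) with $\varepsilon=\alpha H$. The upper bound on $\mathcal E_\kappa$ follows from Theorem 1(a).

Conversely, suppose that the schedule is $\varepsilon$-balanced. Applying Lemma 2 to walks from late events gives $\alpha H\le8\varepsilon$. Theorem 1(b) then gives the lower bound.

With delays at most $\rho$, a walk from time $k$ passes at least $k/(\rho+1)$ noninitial events. For the stated $\alpha$ and $\varepsilon=\alpha H$, this gives $h^\varepsilon\le k^{-2}$ and $\varepsilon^{-2}\le k$. Now use (5). ∎

**Remark 3** For any schedule with constant step $\alpha$, let $\zeta_{j,t}$ be $\alpha$ times the expected sum of $b_j(c(s))$ over the noninitial events $s$ of the walk from $t$. Then $\Delta\zeta_{j,t}=\alpha b_j(c(t))$. So the upper bounds of Corollary 1 hold with $H$ replaced by $\sup_{j,t}|\zeta_{j,t}|/\alpha$, whenever this is finite. It is finite for the doubly stochastic and padded algorithms of [3], with uniform $q$. Their transition matrices converge geometrically to limits that weight the agents equally [3, Lemmas 6 and 14].

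**Corollary 2** Suppose that each event of (21) has a type from a finite set, and that the type determines the agent. Suppose that the types along the backward walk form a Markov chain with a fixed irreducible transition matrix $\Pi$. Let $q_j$ be the stationary mass of the types of agent $j$. Let $\alpha_k=(k+2)^{-\beta}$ with $0<\beta\le1$, and let the delays be $O(k^{1-\beta})$. Then under Assumption 1, all states approach the optimal set of (3).

*Proof:* As a function of the type, $b_j$ has stationary mean zero. So $\psi_j-\Pi\psi_j=b_j$ has a solution. Let $\zeta_{j,t}$ be $\alpha_t$ times the value of $\psi_j$ at the type of $t$. Then $\zeta_{j,t}\to0$. Since the delays are $o(k)$, we have $\Delta\zeta_{j,t}=\alpha_tb_j(c(t))+o(\alpha_t)$. So for each $\varepsilon$, (2) holds on a late tail.

For large $k$, a move of the walk from time $k$ lowers $\log k$ by $O(\alpha_k)$. Hence the sum of the steps along every backward path from time $k$ tends to infinity, and $h_t^1\to0$. Theorem 2 applies. ∎

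## 6 Examples

**Example 1** (A symmetric delay changes the limit.) Take $n=4$. At even $k$, the pairs $\{1,2\}$ and $\{3,4\}$ average with weights $1/2$. At odd $k$, the pairs $\{1,3\}$ and $\{2,4\}$ do so. The link $\{1,2\}$ has delay $1$ in both directions, and there are no other delays. The graphs are undirected, the delays are symmetric and the self-weights are equal, as required in Remark 4 of [3].

Give the event $(i,k+1)$ the type $(i,\text{parity of }k)$. A move of the backward walk flips the parity unless it crosses the link $\{1,2\}$. The resulting chain on eight types is irreducible. Its stationary distribution gives mass $1/5$ to each of $(1,\text{even})$ and $(2,\text{even})$, and mass $1/10$ to each other type.

By Corollary 2, algorithm (21) with $\alpha_k=1/(k+2)$ minimizes $3f_1+3f_2+2f_3+2f_4$ over $X$. For $f_1=f_2=(x-1)^2$, $f_3=f_4=x^2$ and $X_i=[-2,2]$, the states converge to $3/5$. The minimizer of the sum is $1/2$. So the padding used in Theorem 3 of [3] cannot in general be replaced by symmetry of the delays.

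**Example 2** (Why all scales are needed.) Let $a_{t,t-1}=1$ and $\alpha_t=\alpha$ for $t\le k$. Let $q$ be uniform, and let the agents $c(t)$ be independent and uniform. For $T\ge\alpha$, the solution of (20) is a sum of independent centered terms. They are bounded by $n\alpha$ and have total variance at most $n\alpha T$.

Take $\varepsilon=Cn\alpha\log(nk/(p\alpha))$ with $0<p<1/2$, and suppose $\varepsilon\le1/4$. Apply Bernstein's inequality and a union bound over $j$, $t$ and $T=\varepsilon,2\varepsilon,4\varepsilon,\dots\le1/\varepsilon$. With probability at least $1-p$, the schedule is $2\varepsilon$-balanced. On this event, (5) holds for all problems simultaneously, including problems chosen after the order of the agents is revealed.

At the single scale $T=1$, the fluctuations of (20) have order $\sqrt{n\alpha}$. Criterion (2) would therefore lose a square root.

## 7 Conclusions

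For any nonnegative averaging weights, delays and step sizes in $[0,1)$, scalar quadratic problems determine the worst-case error of distributed subgradient projection started at a minimizer, up to $\kappa^2$ and logarithmic factors. When old states are eventually discarded, scalar averaging decides convergence to the optimal set, even without an interior point. The best powers of $\kappa$ and of the logarithm remain open. So does the existence of a similar reduction for methods with negative weights, such as gradient tracking.

## References

[1] A. Nedić, A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization", IEEE Transactions on Automatic Control, vol. 54, no. 1, pp. 48–61, 2009.

[2] A. Nedić, A. Ozdaglar, P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks", IEEE Transactions on Automatic Control, vol. 55, no. 4, pp. 922–938, 2010.

[3] P. Lin, W. Ren, Y. Song, "Distributed multi-agent optimization subject to nonidentical constraints and communication delays", Automatica, vol. 65, pp. 120–131, 2016.

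[4] P. Wang, W. Ren, "Distributed subgradient-based multi-agent optimization with more general step sizes", arXiv:1602.00048, 2016.

[5] W. Li, Z. Chen, Y. Lou, Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs", arXiv:2103.16993, 2021.

[6] J. C. Duchi, A. Agarwal, M. J. Wainwright, "Dual averaging for distributed optimization: convergence analysis and network scaling", IEEE Transactions on Automatic Control, vol. 57, no. 3, pp. 592–606, 2012.

[7] O. Shamir, T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes", in Proceedings of ICML, 2013.

[8] M. Zamani, F. Glineur, "Exact convergence rate of the last iterate in subgradient methods", arXiv:2307.11134, 2023.

[9] Z. Liu, Z. Zhou, "Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization", arXiv:2505.23056, 2025.

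[10] H. Wu, C. Yin, Y. Dai, L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method", arXiv:2611.11992, 2026.

[11] Y. Lu, S. Y. Meng, C. De Sa, "A general analysis of example-selection for stochastic gradient descent", in Proceedings of ICLR, 2022.

[12] A. Koloskova, N. Doikov, S. U. Stich, M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions", in Proceedings of ICML, 2024.

[13] I.-J. Wang, E. K. P. Chong, S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms", Advances in Applied Probability, vol. 28, no. 3, pp. 784–801, 1996.

[14] H. J. Kushner, G. G. Yin, Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed., New York: Springer, 2003.

[15] D. Davis, D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions", SIAM Journal on Optimization, vol. 29, no. 1, pp. 207–239, 2019.

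[16] G. Beretta, T. Cesari, R. Colomboni, A. Paudice, "Sharp last-iterate bounds for the stochastic subgradient method", arXiv:2611.27922, 2026.
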